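\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newenvironment{assumption}[1]{\par\medskip\noindent\textbf{Assumption #1.}\ \itshape}{\par\medskip}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nb}{\bar\nu}
\newcommand{\Fb}{\bar F}

\title{Discrete Choice under Risk with Preference-Dependent Consideration and a Single Excluded Regressor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper asks how much dependence between risk preferences and unobserved consideration sets is compatible with identification when one regressor shifts all $D$ alternatives. Barseghyan, Molinari, and Thirkettle (2021) identify preferences for an unspecified consideration mechanism under independence, that is, when the joint distribution of preferences and consideration sets has rank one. Under explicit nondegeneracy conditions we raise the admissible rank to $D-2$, and to $D-1$ under smoothness. Neither bound can be improved. The results cover latent classes that each have their own nonparametric preference distribution and their own unspecified consideration mechanism.
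\end{abstract}

\section{Introduction}

This paper studies what choices reveal about risk preferences when decision makers (DMs) evaluate only some of the $D$ alternatives on offer, and the ones they evaluate are related to their risk aversion. The setting is that of Barseghyan, Molinari, and Thirkettle (2021), henceforth BMT. Preferences have a scalar index and satisfy the Single Crossing Property. The data are one cross section in which a single excluded regressor, such as the base price of an insurance policy, moves the utility of every alternative.

BMT's main result, their Theorem 1, identifies the preference distribution without specifying how consideration sets are drawn, provided that they are drawn independently of preferences. With one regressor, BMT relax independence in two particular ways. The mechanism may jump at one threshold of risk aversion, or the consideration probabilities of a specific model may shift proportionally. Their results for more general dependence use alternative-specific regressors, and those of Barseghyan and Molinari (2023) use prices that vary separately in two markets. We know of no result for one regressor that covers even two latent classes with overlapping, unknown preference distributions and unspecified mechanisms.

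We measure dependence by the \emph{rank} $M$ of the joint distribution of preferences and consideration sets. Independence is $M=1$. A population of $M$ latent classes, with independence within each class, has rank at most $M$.

Our first contribution is to extend BMT's theorem to higher rank. For each pair of alternatives, we identify the mass and the preference distribution of the DMs who switch between them. The admissible rank is computed from the known indifference cutoffs. In BMT's insurance example with constant absolute risk aversion (CARA) and large support, it is at least $D-2$ for almost every price schedule without three-way ties. The population preference distribution follows once a single suitable moment of consideration, such as the expected number of alternatives considered, does not vary with preferences.

Our second contribution is to locate the limit of such results. Rank $D-1$ is identified under smoothness and a boundary condition, but not in general. At rank $D$, identification can fail for every choice of positive continuous class densities, even if the class mechanisms are known.

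Our third contribution concerns the Alternative-specific Random Consideration (ARC) model. For generic mixtures of up to $D-2$ ARC classes we identify all primitives, and no moment of consideration has to be constant.

Section \ref{s:pref} describes preferences and Section \ref{s:id} contains the results. Section \ref{s:disc} discusses their scope and the literature. Proofs are in the appendices.

\section{Preferences}\label{s:pref}

\subsection{An Insurance Example}\label{s:ex}

We borrow BMT's example. A loss occurs with probability $\mu\in(0,1)$. Contract $j$ has deductible $d_j$ and costs $g_jx$ plus a common fee, where $x>0$ is the base price, $d_1>\dots>d_D\ge0$, and $0<g_1<\dots<g_D$. Comparing certainty equivalents, a DM with CARA coefficient $\nu$ prefers contract $k$ to contract $j<k$ exactly when $(g_k-g_j)x$ is less than
\begin{equation}\label{e:wtp}
z_{jk}(\nu)=\int_{d_k}^{d_j}\frac{\mu\exp(\nu u)}{1-\mu+\mu\exp(\nu u)}\,du .
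\end{equation}
This willingness to pay is strictly increasing in $\nu$. Hence the coefficient of the indifferent DM rises with $x$.

\subsection{Single Crossing and Switching}

Let the alternatives be $1,\dots,D$. A DM has a type $\nu$ and a nonempty consideration set $K$, and she picks the $j\in K$ with the highest known utility $U_\nu(j,x)$. A \emph{pair} is $e=(j,k)$ with $j<k$.

\begin{assumption}{T0}
The scalar $x$ has a positive density on $X=[x_0,x_1]$.
\end{assumption}
\begin{assumption}{T1}
The distribution $F$ of types has no atoms and is concentrated on a known interval $[0,\nb]$.
\end{assumption}
\begin{assumption}{T2}
Each pair $e=(j,k)$ has a continuous cutoff $c_e:X\to[-\infty,\infty]$ such that $U_\nu(j,x)-U_\nu(k,x)$ has the sign of $c_e(x)-\nu$.
\end{assumption}
\begin{assumption}{T3}
Each cutoff is nondecreasing, is strictly increasing where finite, and satisfies $c_e(x_1)\ge\nb$.
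\end{assumption}
\begin{assumption}{T4}
No type in $[0,\nb]$ is indifferent among three alternatives at any $x\in X$.
\end{assumption}

Unlike BMT, we do not require $F$ to have a density. In the example, Assumption T3 says that at the highest price every DM takes the cheapest contract she considers. Assumption T4 is the condition of no three-way ties that BMT use in their example and in their Theorem 6.

For $t\in(0,\nb]$ let $E(t)=\{e:c_e(x_0)<t\}$, and put $E=E(\nb)$. For $e\in E(t)$ let $\xi_e(t)$ be the unique $x$ with $c_e(x)=t$. A cutoff \emph{covers the support} if $c_e(x_0)\le0$.

\begin{fact}\label{f:B}
Suppose Assumptions T2--T4 hold and $e\in E$. The set $B_e$ of alternatives that type $c_e(x)$ strictly prefers to the members of $e$ is the same at all $x$ with $c_e(x)\in[0,\nb]$.
\end{fact}

Let $w_e(K)=1$ if $K$ contains both members of $e$ and no member of $B_e$, and let $w_e(K)=0$ otherwise. Thus $w_{jk}(K)=1$ means that a DM with set $K$ switches from $j$ to $k$ when $x$ falls through her indifference point. We call the menu \emph{single-peaked} if $E$ contains all pairs and $B_{jk}=\{j+1,\dots,k-1\}$ for each of them.

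For $e=(j,k)$, let $v_e\in\R^D$ have $1$ in position $k$, $-1$ in position $j$, and zeros elsewhere. For a set $R$ of pairs, let $\rk R=\dim\spn\{v_e:e\in R\}$. Viewing pairs as edges of a graph, $\rk R$ is the size of the largest subset of $R$ without a cycle. It is at most $D-1$.

\section{Identification}\label{s:id}

We keep BMT's exclusion restrictions and drop the independence of $\nu$ and $K$.

\begin{assumption}{I0}
The regressor $x$ is independent of $(\nu,K)$.
\end{assumption}

A \emph{structure} is a joint distribution of $(\nu,K)$. The data give the vector $P(x)$ of choice probabilities for $x\in X$. Two structures are \emph{equivalent} if they generate the same $P$. Assumptions T0--T4 and I0 are maintained unless we say otherwise.

\subsection{The Role of Independence}

Write $\Fb=1-F$, and define
\[
J_K(t)=\Pr(\nu>t\text{ and the consideration set is }K),\qquad S_e(t)=\sum_Kw_e(K)J_K(t).
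\]
We call $S_e$ the \emph{switching curve} of $e\in E$. It gives the mass and the preference distribution of the DMs who switch along $e$.

\begin{fact}\label{f:flow}
At $x_1$, almost every DM chooses $\min K$. For all $x\in X$,
\begin{equation}\label{e:flow}
P(x)=P(x_1)+\sum_{e\in E}v_e\,S_e(c_e(x)).
\end{equation}
\end{fact}

Hence $P(x_1)$ and the switching curves are the most that the data can reveal. Equation \eqref{e:flow} supplies $D-1$ functions, while there are up to $D(D-1)/2$ curves. For example, $v_{12}+v_{23}=v_{13}$: one DM moving from 1 to 3 looks the same as two DMs of other types moving from 1 to 2 and from 2 to 3. Independence helps because it makes every curve a multiple of $\Fb$. We weaken it as follows.

\begin{definition}[Rank]
The rank of a structure is the dimension $M$ of the space $V$ spanned by the functions $J_K$.
\end{definition}

Rank one is independence. Next, suppose that there are $M$ \emph{latent classes} with shares $\pi_m>0$, and that in class $m$ the type $\nu\sim F_m$ and the set $K\sim Q_m$ are independent. Then $J_K=\sum_m\pi_mQ_m(K)\Fb_m$, so the rank is at most $M$. The same bound holds whenever $\Pr(K\mid\nu)=\sum_{m=1}^Mb_m(\nu)q_m(K)$ for arbitrary unknown functions $b_m$ and $q_m$.

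\subsection{Identification without Independence}

BMT require that alternatives 1 and 2 are sometimes considered together, so that their switching curve is informative about $F$. At higher rank the following notion plays this role.

\begin{definition}[Spanning]
A structure is $n$-spanning if $\{S_e:e\in R\}$ spans $V$ for every $R\subset E$ with $\rk R\ge n$.
\end{definition}

We also need to count how often different cutoffs are crossed at the same value of $x$.

\begin{definition}[Index of the Menu]
For $t\in(0,\nb)$, list the numbers $\xi_e(\nb)$, $e\in E$, together with the numbers $\xi_e(t)$, $e\in E(t)$. Let $\kappa(t)$ be the length of this list minus its number of distinct entries. The index of the menu is
\[
r=\min_{0<t<\nb}\{\rk E(t)-\kappa(t)\}.
\]
We also write $\rho=\rk\{e:c_e\text{ covers the support}\}$.
\end{definition}

Both $r$ and $\rho$ depend only on the known cutoffs, and $r\ge\rho-\max_t\kappa(t)$. Our main result follows.

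\begin{theorem}\label{t:main}
Suppose that the true structure has rank $M$, and
\begin{enumerate}
\item no nonzero element of $V$ vanishes on a neighborhood of $\nb$;
\item the structure is $r$-spanning.
\end{enumerate}
Then every equivalent structure of rank at most $M$ has the same space $V$ and the same switching curves $S_e$, $e\in E$.
\end{theorem}

The competing structure need not satisfy either condition. By Fact \ref{f:flow}, the theorem gives the whole identified set: it consists of the structures of rank at most $M$ with the true $P(x_1)$ and the true switching curves. The theorem also shows that $M$ is the smallest rank consistent with the data.

The proof counts endpoints. Two explanations of the data differ by one function of $x$ for each pair, and Equation \eqref{e:flow} places $\rk E$ linear restrictions on these functions. Functions whose supports end at different points are linearly independent, so many of the endpoints must coincide. Low rank, however, forces the differences to end at one of only two types, $\nb$ and some $t$, except on a set of pairs that fails to span $V$. Two types produce at most $\kappa(t)$ coincidences, which is too few.

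The next two propositions show that the conditions are mild.

\begin{proposition}\label{p:gen}
Consider $M\le\rk E$ latent classes with linearly independent $\Fb_1,\dots,\Fb_M$. Let the $Q_m$ range over the distributions on any family of sets that includes all two-element sets. For almost every $(Q_1,\dots,Q_M)$, we have $V=\spn\{\Fb_m\}$ and the structure is $n$-spanning for all $n\ge M$. If the $F_m$ have real-analytic densities on $(0,\nb)$, Condition 1 of Theorem \ref{t:main} also holds.
\end{proposition}

\begin{proposition}\label{p:cara}
In the example of Section \ref{s:ex}, fix $\mu$, $\nb$ and the deductibles.
\begin{enumerate}
\item If $(g_{j+1}-g_j)/(d_j-d_{j+1})$ is strictly increasing in $j$, then no type in $[0,\nb]$ has a three-way tie at any price. If also $E$ contains all pairs, the menu is single-peaked.
\item For almost every $g$ with no such ties, $\kappa(t)\le1$ for all $t$. Hence $r\ge\rho-1$, and $r\ge D-2$ if $c_{12},\dots,c_{1D}$ cover the support.
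\end{enumerate}
\end{proposition}

For instance, five contracts generically accommodate three latent classes whose preferences follow Beta mixtures. The researcher need not know that they do.

At rank one, BMT's own conditions can replace Assumption T4 and Condition 2.

\begin{proposition}\label{p:one}
Suppose Assumptions T0--T2 and I0 hold, and Assumption T3 holds for the pairs $(1,k)$. Suppose that $c_{12}$ covers the support, and that $c_{1j}(x)<c_{1k}(x)$ for $1<j<k$ whenever either is finite. Let
\[
\Lambda_k=\Pr(1,k\in K\text{ and }2,\dots,k-1\notin K).
\]
If the true structure has rank one, $\Lambda_2>0$, and $\nb$ is in the support of $F$, then $F$, $\Pr(1\in K)$, and every $\Lambda_k$ with $(1,k)\in E$ are identified among structures of rank one.
\end{proposition}

This is BMT's Theorem 1 without the requirement of a continuous, strictly positive density. Its proof is a version of their argument. The restriction to $(1,k)\in E$ is also made in their proof.

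\subsection{The Preference Distribution}

When $M\ge2$, the switching curves need not determine $F$. For example, the DMs who consider only one alternative can be given any type distribution whose tail function lies in $V$. Doing so neither changes $P$ nor raises the rank. Some restriction is therefore needed, and one is enough. Let $O_e(\nu)=\mathbb E[w_e(K)\mid\nu]$.

\begin{corollary}\label{c:F}
Suppose the conclusion of Theorem \ref{t:main} holds. Suppose the model also requires that, for known weights $\theta_e$, the sum $\sum_{e\in E}\theta_eO_e(\nu)$ is a nonzero constant, whose value may be unknown. Then $F$ is identified, and each function $O_e$ is identified $F$-almost everywhere. Each of the following restrictions has this form:
\begin{enumerate}
\item $(1,2)\in E$, $B_{12}=\emptyset$, and $\Pr(1,2\in K\mid\nu)$ is a positive constant;
\item $c_{12},\dots,c_{1D}$ cover the support, and $\Pr(1\in K,\ |K|\ge2\mid\nu)$ is a positive constant;
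\item the menu is single-peaked, and $\mathbb E[\,|K|\mid\nu]$ is a constant greater than one.
\end{enumerate}
\end{corollary}

Case 1 asks of one probability what independence asks of all of them. Case 2 holds if every DM compares the cheapest contract with at least one other. In Case 3, risk aversion may affect which contracts are considered, but not their expected number.

\subsection{Smoothness and the Limits of Identification}

If the model is restricted to smooth structures, $r$ can be replaced by $\rho$.

\begin{theorem}\label{t:smooth}
Fix $s\in\{1,2,\dots,\infty\}$. Suppose that the cutoffs are $C^s$ with positive derivative where finite, that they exceed $\nb$ at $x_1$, and that no two of them meet at a value in $[0,\nb]$. Restrict attention to structures whose $J_K$ are $C^s$ on $(0,\nb)$. Suppose that the true structure has rank $M$, and
\begin{enumerate}
\item no nonzero element of $V$ is $C^s$ on a neighborhood of $\nb$ in $\R$;
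\item the structure is $\rho$-spanning.
\end{enumerate}
Then the conclusion of Theorem \ref{t:main} holds.
\end{theorem}

For $M=s=1$, a continuous density that is positive at $\nb$ gives Condition 1. For $s=\infty$ the condition holds, for example, when the class densities are polynomials.

With large support, Theorems \ref{t:main} and \ref{t:smooth} thus reach ranks $D-2$ and $D-1$. Neither can go further.

\begin{theorem}\label{t:sharp}
For every $D\ge3$ and $\nb>0$ there is a single-peaked menu of lotteries, with CARA preferences, whose cutoffs satisfy the hypotheses of Theorem \ref{t:smooth} for $s=\infty$, which has $r=D-2$ and $\rho=D-1$, and for which the following holds. Fix any positive class shares, and let the class mechanisms be distributions on any family $\mathcal K$ that includes all two-element sets.
\begin{enumerate}
\item For almost every $(Q_1,\dots,Q_{D-1})$, there are smooth positive class densities on $[0,\nb]$ such that the structure has rank $D-1$, is $(D-1)$-spanning, and satisfies Condition 1 of Theorem \ref{t:main}. Yet an equivalent structure with $D-1$ classes has different switching curves and a different $F$.
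\item For almost every $(Q_1,\dots,Q_D)$ and all continuous positive class densities on $[0,\nb]$, an equivalent structure with the same shares and mechanisms has different switching curves and a different $F$.
\end{enumerate}
\end{theorem}

If $\mathcal K$ consists of the two-element sets, all of these structures satisfy Case 3 of Corollary \ref{c:F}. That restriction therefore does not prevent the failure.

\subsection{Mixtures of ARC Models}

In the ARC model (Manski, 1977; Manzini and Mariotti, 2014), each alternative $j$ enters the consideration set independently with probability $\varphi_j$. An \emph{ARC mixture} is a latent class structure in which class $m$ follows this model with $\varphi_1^m=1$ and $\varphi_2^m,\dots,\varphi_D^m\in(0,1)$.

\begin{theorem}\label{t:arc}
Suppose the menu is single-peaked and $r\ge D-2$. Consider an ARC mixture with $M\le D-2$ classes whose tail functions $\Fb_m$ are linearly independent on every neighborhood of $\nb$. For almost every $(\varphi^1,\dots,\varphi^M)$, the triples $(\pi_m,F_m,\varphi^m)$ are identified, up to relabeling, among ARC mixtures with at most $M$ classes.
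\end{theorem}

In particular, $F$ and the entire joint distribution of $(\nu,K)$ are identified, without the restriction in Corollary \ref{c:F}.

\section{Discussion}\label{s:disc}

With one regressor, a larger menu allows more dependence between preferences and consideration. This has a cost relative to independence. For $M\ge2$ we need more than one cutoff to cover the support, we exclude three-way ties, and we compare the truth only with structures of no higher rank. Our results extend BMT's Theorem 1 but do not nest their Theorems 2 and 6. Their threshold model violates Condition 1 of Theorem \ref{t:main}, and their proportional model can have rank $D$. Both are identified through their particular form.

Related work falls into three groups. The first obtains point identification from richer data. Abaluck and Adams-Prassl (2021) use alternative-specific prices and keep consideration independent of preferences. BMT's Theorem 4 allows essentially unrestricted dependence when each alternative has its own regressor. Aguiar and Kashaev (2019) use three or more choices from the same latent set. Closest to our latent classes is Barseghyan and Molinari (2023), where expected utility and dual theory types have different consideration mechanisms and identification comes from price variation across two markets.

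The second group leaves the dependence unrestricted and has other targets. Barseghyan, Coughlin, Molinari, and Teitelbaum (2021) partially identify preferences. Allen (2024) and Bhattacharya and Martin (2026) study welfare without separating preferences from consideration.

The third group studies latent structure in general. Allman, Matias, and Rhodes (2009) use several conditionally independent outcomes, Kitamura and Laage (2018) study mixtures of regressions, and Kops, Manzini, Mariotti, and Pasichnichenko (2026) use known zeros in the choice probabilities of types. When the cutoffs are translates of one another, Equation \eqref{e:flow} is a blind deconvolution problem with $M$ inputs and $D-1$ outputs. The bound $M\le D-2$ then parallels the usual requirement of more outputs than inputs (Abed-Meraim, Loubaton, and Moulines, 1997).

Several of our tools are borrowed. Working downward from the top of the support, and learning about consideration from breaks in smoothness, are BMT's ideas. The eigenvector step in the proof of Theorem \ref{t:arc} is the standard one for three-way arrays (Leurgans, Ross, and Abel, 1993). What we add is the endpoint count that handles several unknown functions with unknown weights, and the constructions showing that the resulting bounds are exact.

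\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Abaluck, J., and A. Adams-Prassl (2021). What do consumers consider before they choose? Identification from asymmetric demand responses. \emph{Quarterly Journal of Economics} 136, 1611--1663.

Abed-Meraim, K., P. Loubaton, and E. Moulines (1997). A subspace algorithm for certain blind identification problems. \emph{IEEE Transactions on Information Theory} 43, 499--511.

Aguiar, V., and N. Kashaev (2019). Identification and estimation of discrete choice models with unobserved choice sets. arXiv:1907.04853.

Allen, R. (2024). Exogenous consideration and extended random utility. arXiv:2405.13945.

Allman, E., C. Matias, and J. Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. \emph{Annals of Statistics} 37, 3099--3132.

Barseghyan, L., M. Coughlin, F. Molinari, and J. Teitelbaum (2021). Heterogeneous choice sets and preferences. \emph{Econometrica} 89, 2015--2048.

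Barseghyan, L., and F. Molinari (2023). Risk preference types, limited consideration, and welfare. \emph{Journal of Business \& Economic Statistics} 41. arXiv:2307.09411.

Barseghyan, L., F. Molinari, and M. Thirkettle (2021). Discrete choice under risk with limited consideration. \emph{American Economic Review} 111, 1972--2006. arXiv:1902.06629.

Bhattacharya, D., and R. Martin (2026). Unobserved consideration and consumer welfare. arXiv:2611.07774.

Kitamura, Y., and L. Laage (2018). Nonparametric analysis of finite mixtures. arXiv:1811.02727.

Kops, C., P. Manzini, M. Mariotti, and I. Pasichnichenko (2026). Identifying behavioral types. arXiv:2602.10756.

Leurgans, S., R. Ross, and R. Abel (1993). A decomposition for three-way arrays. \emph{SIAM Journal on Matrix Analysis and Applications} 14, 1064--1083.

Manski, C. (1977). The structure of random utility models. \emph{Theory and Decision} 8, 229--254.

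Manzini, P., and M. Mariotti (2014). Stochastic choice and consideration sets. \emph{Econometrica} 82, 1153--1176.
\par\endgroup

\appendix
\numberwithin{equation}{section}
\section{Proofs}

\begin{proof}[Proof of Fact \ref{f:B}]
Let $e=(j,k)$. The $x$ with $c_e(x)\in[0,\nb]$ form a nonempty interval. For $i\ne j,k$, type $c_e(x)$ ranks $i$ against $j$ according to the sign of the difference between $c_e(x)$ and the cutoff of $i$ and $j$. This difference is continuous, and by Assumption T4 it is never zero on the interval. Its sign is therefore constant.
\end{proof}

\begin{proof}[Proof of Fact \ref{f:flow}]
Fix $x$, $K$, and a type $\nu\in(0,\nb)$ that differs from every $c_e(x)$. At $x_1$ this type lies below all cutoffs, so she chooses $\min K$. Now lower the regressor from $x_1$ to $x$. Her ranking of a pair $e$ reverses if and only if $c_e(x)<\nu$, and it then reverses once, at $\xi_e(\nu)$. By Assumption T4, pairs that reverse at the same point are disjoint. Her choice changes at such a point exactly when one of these pairs is the set of maximizers in $K$, that is, has $w_e(K)=1$. The indicator vector of her choice then changes by $v_e$. The total change is
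\begin{equation}\label{e:ind}
\sum_{e\in E}v_e\,w_e(K)\,\mathbf 1\{\nu>c_e(x)\}.
\end{equation}
The excluded types have probability zero. Taking expectations gives \eqref{e:flow}.
\end{proof}

Let $\mathcal G$ be the space of continuous functions on $[-\infty,\infty]$ that are constant on $[-\infty,0]$ and zero on $[\nb,\infty]$. It contains every $J_K$ and $S_e$. The \emph{top} of a function $G$ is $\tp G=\sup\{u:G(u)\ne0\}$, with $\tp 0=-\infty$. A nonzero $G\in\mathcal G$ has its top in $(0,\nb]$. We use three lemmas.

\begin{lemma}\label{l:top}
(i) Nonzero functions with distinct tops are linearly independent. (ii) Let $G\in\mathcal G$ have top $t$. If $t\le c_e(x_0)$, then $G\circ c_e=0$ on $X$. Otherwise $\tp(G\circ c_e)=\xi_e(t)$.
\end{lemma}
\begin{proof}
(i) Among the functions with nonzero coefficients in a linear combination, take the one with the largest top. It is nonzero at some point above the tops of the others.

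(ii) By continuity, $G=0$ on $[t,\infty]$. This gives the first claim, and shows in the second case that $G\circ c_e=0$ on $[\xi_e(t),x_1]$. There are $t_n\uparrow t$ with $G(t_n)\ne0$, and $\xi_e(t_n)\uparrow\xi_e(t)$.
\end{proof}

\begin{lemma}\label{l:count}
Let $R\subset A$ be sets of pairs, and let $h_e$, $e\in A$, be functions on $X$ with $\sum_{e\in A}v_eh_e=0$. Suppose that the $h_e$ with $e\in A\setminus R$ are nonzero, and that their tops take at least $|A\setminus R|-n$ distinct values. Then $\rk R\ge\rk A-n$.
\end{lemma}
\begin{proof}
Consider the linear map $y\mapsto\sum_{e\in A\setminus R}y_ev_e$ from $\R^{A\setminus R}$ to $\R^D/\spn\{v_e:e\in R\}$. Its rank is $\rk A-\rk R$. Its kernel contains $(h_e(x))_{e\in A\setminus R}$ for every $x$. The span of these vectors has the same dimension as the span of the functions $h_e$, $e\in A\setminus R$. By Lemma \ref{l:top}(i), this dimension is at least $|A\setminus R|-n$. So the map has rank at most $n$.
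\end{proof}

Primes denote the objects of a second structure. Put $N_e=S_e-S_e'$ and $h_e=N_e\circ c_e$. If the two structures are equivalent, Fact \ref{f:flow} gives
\begin{equation}\label{e:circ}
\sum_{e\in E}v_eh_e=0\quad\text{on }X.
\end{equation}

\begin{lemma}\label{l:match}
Let $Z$ be a subspace of $\mathcal G$ with $V\cap Z=\{0\}$, and let $R=\{e\in E:N_e\in Z\}$. Suppose that $\dim V'\le\dim V$ and that $\{S_e:e\in R\}$ spans $V$. Then there is a linear bijection $\Phi:V\to V'$ such that $G-\Phi G\in Z$ for all $G\in V$, and $\Phi S_e=S_e'$ for all $e\in R$.
\end{lemma}
\begin{proof}
Let $p:\mathcal G\to\mathcal G/Z$ be the quotient map. It is injective on $V$. Since $pS_e=pS_e'$ for $e\in R$, we have $pV\subset pV'$. Comparing dimensions shows that $pV=pV'$ and that $p$ is injective on $V'$. Take $\Phi=(p|_{V'})^{-1}\circ p|_V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
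Take an equivalent structure of rank at most $M$. Let $Z$ consist of the elements of $\mathcal G$ that vanish near $\nb$, and let $R_1=\{e\in E:N_e\in Z\}$. By Lemma \ref{l:top}(ii),
\begin{equation}\label{e:tops}
\tp h_e=\xi_e(\nb)\quad\text{for }e\in E\setminus R_1.
\end{equation}
We will use the fact that deleting entries from a list cannot increase its length minus its number of distinct entries.

\emph{Step 1: $V$ and $V'$ agree near $\nb$.} Fix any $t\in(0,\nb)$. By \eqref{e:circ}, \eqref{e:tops} and Lemma \ref{l:count},
\[
\rk R_1\ge\rk E-\kappa(t)\ge r.
\]
By Condition 2, $\{S_e:e\in R_1\}$ spans $V$. By Condition 1, $V\cap Z=\{0\}$. Lemma \ref{l:match} gives a bijection $\Phi:V\to V'$ such that each $G-\Phi G$ vanishes near $\nb$, and $N_e=S_e-\Phi S_e$ for $e\in R_1$.

\emph{Step 2: $\Phi G=G$ for all $G\in V$.} Suppose not, and now let $t=\max_{G\in V}\tp(G-\Phi G)$. The maximum is attained on a basis of $V$, so $0<t<\nb$. The set
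\[
V_0=\{G\in V:\tp(G-\Phi G)<t\}
\]
is a proper subspace of $V$. Define
\[
A=E(t)\cup(E\setminus R_1),\qquad R_2=\{e\in E(t)\cap R_1:S_e\in V_0\}.
\]
If $e\in E\setminus A$, then $e\in R_1$ and $\tp N_e\le t\le c_e(x_0)$, so $h_e=0$. Hence $\sum_{e\in A}v_eh_e=0$.

Next take $e\in A\setminus R_2$. If $e\notin R_1$, then $\tp h_e=\xi_e(\nb)$. If $e\in R_1$, then $e\in E(t)$ and $S_e\notin V_0$, so $\tp N_e=t$ and $\tp h_e=\xi_e(t)$. These tops form a sublist of the list that defines $\kappa(t)$. Lemma \ref{l:count} gives
\[
\rk R_2\ge\rk A-\kappa(t)\ge\rk E(t)-\kappa(t)\ge r.
\]
By Condition 2, $\{S_e:e\in R_2\}$ spans $V$. But this set lies in $V_0$, a contradiction. Therefore $V'=V$.

\emph{Step 3: The switching curves agree.} By Steps 1 and 2, $N_e=0$ for $e\in R_1$. Suppose that some alternative $j$ belongs to a pair in $E\setminus R_1$. Coordinate $j$ of \eqref{e:circ} is then a vanishing combination, with coefficients $\pm1$, of the $h_e$ for the pairs $e\in E\setminus R_1$ that contain $j$. Their tops $\xi_e(\nb)$ are distinct, since otherwise type $\nb$ would have a three-way tie. This contradicts Lemma \ref{l:top}(i). Hence $R_1=E$.
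\end{proof}

\begin{proof}[Proof of Proposition \ref{p:gen}]
Write $w_e(Q)=\sum_Kw_e(K)Q(K)$, so that $S_e=\sum_m\pi_mw_e(Q_m)\Fb_m$. For distinct $e_1,\dots,e_M\in E$, the determinant of $(w_{e_i}(Q_m))_{i,m}$ is a polynomial in $(Q_1,\dots,Q_M)$. It equals one when each $Q_m$ is the point mass on the two members of $e_m$. Hence all of these finitely many determinants are nonzero almost everywhere. When they are, any $M$ switching curves span $\spn\{\Fb_m\}$. Since $S_e\in V\subset\spn\{\Fb_m\}$ and $|R|\ge\rk R$, the first claim follows. Finally, an element of $\mathcal G$ that is analytic on $(0,\nb)$ and vanishes near $\nb$ is zero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:one}]
By the ordering of the cutoffs,
\[
P_1(x)=\Pr(1\in K)-\sum_{k:(1,k)\in E}\Lambda_k\Fb(c_{1k}(x)).
\]
In particular, $\Pr(1\in K)=P_1(x_1)$.

Let $(1,k)\in E$ and $y=\xi_{1k}(\nb)$. At $y$, type $\nb$ is indifferent between 1 and $k$. She strictly prefers $2,\dots,k-1$ to both, and both to $k+1,\dots,D$. So every cutoff that involves $k$, other than $c_{1k}$, exceeds $\nb$ at $y$, and by continuity also near $y$. Thus $P_k(x)=P_k(y)+\Lambda_k\Fb(c_{1k}(x))$ near $y$.

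An equivalent structure of rank one therefore has $\Lambda_k'\Fb'=\Lambda_k\Fb$ near $\nb$. Since $\Fb>0$ below $\nb$ and $\Lambda_2>0$, there is $\beta>0$ such that $\Fb'=\beta\Fb$ near $\nb$ and $\Lambda_k'=\Lambda_k/\beta$ for all such $k$. The function $G=\Fb-\Fb'/\beta$ then satisfies $\sum_k\Lambda_k\,G\circ c_{1k}=0$. If $G$ were nonzero with top $t$, the term $k=2$ would have top $\xi_{12}(t)$ and all other terms would have smaller tops, which is impossible. So $G=0$. Evaluating at zero gives $\beta=1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:F}]
We have $S_e(t)=\int_{\nu>t}O_e\,dF$. Hence $\Fb(t)=\sum_e\theta_eS_e(t)/\sum_e\theta_eS_e(0)$, and $O_e$ is the density of $-dS_e$ with respect to $F$.

In Case 1, $w_{12}(K)=\mathbf 1\{1,2\in K\}$. In Case 2, a type in $(0,\nb)$ ranks alternative 1 first at $x_1$ and last at $x_0$. The first coordinate of \eqref{e:ind} at $x_0$ then gives $\sum_kw_{1k}(K)=\mathbf 1\{1\in K,\ |K|\ge2\}$. In Case 3, $w_{jk}(K)=1$ exactly when $j$ and $k$ are consecutive members of $K$, so $\sum_ew_e(K)=|K|-1$.
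\end{proof}

\begin{proof}[Proof of Theorem \ref{t:smooth}]
Take an equivalent structure of rank at most $M$. Let $Z$ now consist of the elements of $\mathcal G$ that are $C^s$ near $\nb$.

Fix $e\in E$ and put $y=\xi_e(\nb)$, an interior point of $X$. No other cutoff equals $\nb$ at $y$, and at most one, say $c_f$, equals zero. Every function in \eqref{e:circ} other than $h_e$ and $h_f$ is therefore $C^s$ near $y$. It follows that $v_eh_e+v_fh_f$ is $C^s$ near $y$, where the second term is omitted if there is no such $f$. Since $v_e$ and $v_f$ are linearly independent, $h_e$ is $C^s$ near $y$. Composing with the inverse of $c_e$ gives $N_e\in Z$.

By Conditions 1 and 2, Lemma \ref{l:match} applies with $R=E$. It gives $\Phi:V\to V'$ with $N_e=S_e-\Phi S_e$ for all $e\in E$. Suppose that $\Phi G\ne G$ for some $G$. Define $t\in(0,\nb]$ and $V_0$ as in Step 2 of the proof of Theorem \ref{t:main}, and let $R_2=\{e\in E(t):S_e\in V_0\}$. For $e\in E\setminus E(t)$ we have $h_e=0$. For $e\in E(t)\setminus R_2$ the tops of the $h_e$ are the numbers $\xi_e(t)$, which are distinct. Lemma \ref{l:count} gives $\rk R_2\ge\rk E(t)\ge\rho$. Condition 2 then implies $V_0=V$, a contradiction. So $V'=V$ and every $N_e$ is zero.
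\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sharp}]
\emph{Step 1: The menu.} Choose $0<q_1<\dots<q_D<1/2$, algebraically independent over $\mathbb Q$, and put $a_{jk}=q_j^2+q_jq_k+q_k^2\in(0,1)$. Take the $q_j$ so small that
\[
L=(D-1)\bigl(\max_ea_e-\min_ea_e\bigr)<\nb .
\]
Let lottery $j$ be normal with mean $-q_jx-q_j^3$ and variance $2(1-q_j)$, and let $X=[-1,\nb]$. Its CARA certainty equivalent is $q_j(\nu-x)-q_j^3-\nu$. Hence $c_e(x)=x+a_e$, all cutoffs cover the support, and $\rho=D-1$. Strict concavity in $q_j$ gives Assumption T4 and makes the menu single-peaked.

The monomial $q_jq_k$ occurs only in $a_{jk}$, so the $a_e$ are linearly independent over $\mathbb Q$. They are therefore distinct, and so are the differences $a_f-a_e$ for $e\ne f$. The equality $\xi_e(t)=\xi_f(\nb)$ says that $a_f-a_e=\nb-t$. Thus $\max_t\kappa(t)=1$ and $r=D-2$.

\emph{Step 2: The mechanisms.} Let $W=(w_e(Q_m))_{e\in E,\,m<D}$ and $u=(w_e(Q_D))_{e\in E}$. A subscript $R$ selects the rows in $R$. We require that
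\begin{enumerate}
\item[(a)] each $Q_m$ has full support on $\mathcal K$;
\item[(b)] for each set $R$ of $D-1$ pairs, $W_R$ is invertible and $\mathbf 1^\top W_R^{-1}u_R\ne1$;
\item[(c)] $u$ is not in the column space of $W$.
\end{enumerate}
Invertibility holds for almost every $(Q_1,\dots,Q_{D-1})$ by the proof of Proposition \ref{p:gen}. Given $W$, the vector $u$ is linear in $Q_D$, and the point masses on two-element sets produce every unit vector of $\R^E$. Since $|E|\ge D$, some unit vector has $u_R=0$, and some unit vector lies outside the column space of $W$. So each remaining requirement fails only on a proper affine subset of the simplex. Thus (a)--(c) hold for almost every $Q_D$. In Part 1 we choose one such $Q_D$.

\emph{Step 3: A perturbation that the data cannot detect.} Let $(T^aG)(x)=G(x+a)$. Finite linear combinations of these shifts form a commutative ring. It has no zero divisors, because the largest shifts add under multiplication. Consider the $D\times D$ matrix over this ring with columns
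\[
A_m=\sum_{e\in E}v_e\,w_e(Q_m)\,T^{a_e},\qquad m=1,\dots,D.
\]
It is nonzero and its rows sum to zero, so its rank $n$ over the field of fractions satisfies $1\le n\le D-1$. Take a nonzero $n\times n$ minor and adjoin one more column. Cramer's rule gives $p_1,\dots,p_D$, not all zero, with $\sum_mA_mp_m=0$, where each $p_m$ is zero or a signed $n\times n$ minor. All shifts that occur in the $p_m$ lie in one interval of length at most $L$.

Let $\psi\ne0$ be smooth and supported in an interval shorter than $\nb-L$, and put $G_m=p_m\psi$. By Lemma \ref{l:top}(i), not all $G_m$ are zero. Translate $\psi$ so that $\max_m\tp G_m=\nb$. Every $G_m$ is then smooth on $\R$ and vanishes outside $(0,\nb)$. The functions $\tilde N_e=\sum_mw_e(Q_m)G_m$ satisfy
\begin{equation}\label{e:null}
\sum_{e\in E}v_e\tilde N_e(c_e(x))=\Bigl(\sum_mA_mp_m\psi\Bigr)(x)=0.
\end{equation}

The numbers $\xi_e(\nb)$ are distinct. By Lemma \ref{l:count}, the pairs for which $\tilde N_e$ vanishes near $\nb$ therefore have rank $D-1$. Let $R$ consist of $D-1$ of them. Near $\nb$ we obtain $(G_m)_{m<D}=-W_R^{-1}u_R\,G_D$. It follows that $\tp G_D=\nb$ and that, near $\nb$,
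\[
\sum_{m=1}^DG_m=(1-\mathbf 1^\top W_R^{-1}u_R)\,G_D,\qquad \tilde N=(u-WW_R^{-1}u_R)\,G_D .
\]
By (b) and (c), neither is identically zero.

Now suppose that two structures satisfy, for some $\eta\ne0$,
\begin{equation}\label{e:diff}
J_K-J_K'=\eta\sum_{m=1}^DQ_m(K)\,G_m\quad\text{for all }K.
\end{equation}
Since $G_m(0)=0$, they have the same distribution of $K$, and hence the same $P(x_1)$. Since $S_e-S_e'=\eta\tilde N_e$, they are equivalent by \eqref{e:flow} and \eqref{e:null}, and their switching curves differ. Also $\Fb-\Fb'=\eta\sum_mG_m\ne0$. It remains to arrange \eqref{e:diff}.

\emph{Step 4: Part 2.} Keep the shares and mechanisms, and put $\Fb_m'=\Fb_m-\eta G_m/\pi_m$. The class densities are bounded away from zero, so for small $\eta$ these are tail functions with positive densities on $[0,\nb]$. Equation \eqref{e:diff} holds.

\emph{Step 5: Part 1.} Let $F_2,\dots,F_{D-1}$ have linearly independent, positive polynomial densities on $[0,\nb]$. For small $\varepsilon>0$ define
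\begin{gather*}
H=G_D+\varepsilon\,(G_1/\pi_1-G_2/\pi_2),\qquad \Fb_1=\Fb_2+\varepsilon H,\\
\Fb_m'=\Fb_m-\varepsilon^2G_m/\pi_m\quad(m<D).
\end{gather*}
All the $\Fb_m$ and $\Fb_m'$ are tail functions with smooth positive densities on $[0,\nb]$, and $\Fb_1'-\Fb_2'=\varepsilon G_D$. Define the shares and mechanisms of the second structure by
\[
\pi_1'Q_1'=\pi_1Q_1-\varepsilon Q_D,\qquad \pi_2'Q_2'=\pi_2Q_2+\varepsilon Q_D,\qquad \pi_m'Q_m'=\pi_mQ_m\quad(2<m<D).
\]
By (a), they are valid for small $\varepsilon$. Then
\[
J_K'=\sum_{m<D}\pi_mQ_m(K)\Fb_m'-\varepsilon Q_D(K)(\Fb_1'-\Fb_2')=J_K-\varepsilon^2\sum_{m=1}^DQ_m(K)G_m,
\]
which is \eqref{e:diff}.

Finally we check the properties claimed for the first structure. Since $\tp G_D=\nb$, the function $H$ vanishes near $\nb$ for at most one $\varepsilon$, which we avoid. Suppose that $\beta_1H+\sum_{m=2}^{D-1}\beta_m\Fb_m$ vanishes near $\nb$. The function $H$ vanishes to infinite order at $\nb$, so the polynomial $\sum_{m\ge2}\beta_m\Fb_m$ does too and must be zero. Hence $\beta_m=0$ for $m\ge2$, and then $\beta_1=0$. So $\Fb_1,\dots,\Fb_{D-1}$ are linearly independent on every neighborhood of $\nb$. By (b), any $D-1$ switching curves span the same space as these functions. This gives the rank, the spanning property, and Condition 1.
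\end{proof}

\begin{proof}[Proof of Theorem \ref{t:arc}]
On a single-peaked menu, an ARC mechanism has
\[
w_{jk}(\varphi)=\varphi_j\varphi_k\prod_{j<i<k}(1-\varphi_i),\qquad\varphi_1=1.
\]
These polynomials are linearly independent. Indeed, in a vanishing combination the terms of degree one force the coefficients of the $w_{1k}$ to be zero, and the terms of degree two then force the others to be zero. So each $M\times M$ minor of $(w_e(\varphi^m))_{e,m}$ is a nonzero polynomial in $(\varphi^1,\dots,\varphi^M)$. Almost everywhere, all of these minors are nonzero and the numbers $\lambda_m=\varphi_2^m/(1-\varphi_2^m)$ are distinct. Then $V=\spn\{\Fb_m\}$, any $M$ switching curves span $V$, and Theorem \ref{t:main} applies.

An equivalent ARC mixture with at most $M$ classes thus has the same $V$ and the same switching curves. In particular it has exactly $M$ classes, and their tail functions form a basis of $V$. Define linear operators on $V$ by $\Omega\Fb_m=\lambda_m\Fb_m$ and $\Omega'\Fb_m'=\lambda_m'\Fb_m'$. For $k\ge3$ we have $w_{2k}(\varphi^m)=\lambda_mw_{1k}(\varphi^m)$, and likewise for the second mixture. Hence
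\[
\Omega S_{1k}=S_{2k}=\Omega'S_{1k},\qquad k=3,\dots,D.
\]
These $D-2\ge M$ curves $S_{1k}$ span $V$, so $\Omega=\Omega'$. The eigenvalues are simple and tail functions equal one at zero. After relabeling, therefore, $\Fb_m'=\Fb_m$ and $\lambda_m'=\lambda_m$.

The coordinates of $S_e$ in this basis are $\pi_mw_e(\varphi^m)$. The eigenvalue $\lambda_m$ gives $\varphi_2^m$, and the coordinate $\pi_m\varphi_2^m$ of $S_{12}$ gives $\pi_m$. The coordinates of $S_{13},\dots,S_{1D}$ then give $\varphi_3^m,\dots,\varphi_D^m$ in turn.
\end{proof}

\section{Insurance Example: Verifying the Cutoff Conditions}

\begin{proof}[Proof of Proposition \ref{p:cara}]
Put $\Gamma_e=v_e\cdot g>0$. The indifference price is $\xi_e(\nu)=z_e(\nu)/\Gamma_e$, and we use this formula for all pairs and types, whether or not the price lies in $X$. By \eqref{e:wtp}, $z_e$ is positive, strictly increasing, and real-analytic on $\R$, and it tends to zero as $\nu\to-\infty$.

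\emph{Part 1.} For $\nu\ge0$ the integrand in \eqref{e:wtp} is nondecreasing in $u$. So $z_{j,j+1}(\nu)/(d_j-d_{j+1})$ is nonincreasing in $j$, and $\xi_{j,j+1}(\nu)$ is strictly decreasing in $j$. The utility gain from $j$ to $j+1$ has the sign of $\xi_{j,j+1}(\nu)-x$. These gains are therefore first positive and then negative, with at most one zero in between. No three utilities are equal, and the alternatives preferred to a tied pair are those between its members.

\emph{Part 2.} The linear forms $\Gamma_e$ are pairwise nonproportional. After discarding finitely many hyperplanes of values of $g$, we may assume that the $\xi_e(\nb)$ are distinct. If $\kappa(t)\ge2$, there are then two different equalities
\begin{equation}\label{e:two}
\xi_e(t)=\xi_{e'}(\tau),\qquad\xi_f(t)=\xi_{f'}(\tau'),\qquad\tau,\tau'\in\{t,\nb\},
\end{equation}
where $e\ne e'$ and $f\ne f'$ by strict monotonicity. There are finitely many such patterns. For each, we show that the $g$ for which it holds at some $t\in(0,\nb)$ form a null set.

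\emph{Case 1: $\spn\{v_e,v_{e'}\}\ne\spn\{v_f,v_{f'}\}$.} By \eqref{e:two}, the point $\Psi(g)=(\Gamma_e/\Gamma_{e'},\,\Gamma_f/\Gamma_{f'})$ lies on the smooth curve $t\mapsto(z_e(t)/z_{e'}(\tau),\,z_f(t)/z_{f'}(\tau'))$. This curve does not depend on $g$ and is null in $\R^2$. The gradients of the two components of $\Psi$ are nonzero, are orthogonal to $g$, and lie in the two respective planes. They can be parallel only if the planes meet in a line and $g$ is orthogonal to it. So $\Psi$ is a submersion off a hyperplane, and the preimage of the curve is null.

If the two planes coincide, then either $\{e,e'\}=\{f,f'\}$, or the pairs involved are the three pairs of one triple of alternatives. The reason is that three distinct vectors $v_e$ are linearly dependent only if their pairs form a triangle.

\emph{Case 2: $\{e,e'\}=\{f,f'\}$.} The possible equalities are $\xi_e(t)=\xi_{e'}(t)$, $\xi_e(t)=\xi_{e'}(\nb)$, and $\xi_{e'}(t)=\xi_e(\nb)$. Any two of them contradict strict monotonicity.

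\emph{Case 3: The pairs come from a triple $j<k<l$.} As there are no three-way ties, the three functions $\xi$ never meet on $[0,\nb]$. Moreover, $\xi_{jl}$ is a weighted average of the other two. So we can name the pairs $\alpha$, $\beta=(j,l)$, and $\gamma$, with $\xi_\alpha>\xi_\beta>\xi_\gamma$ on $[0,\nb]$. The possible equalities are
\[
\xi_\alpha(t)=\xi_\beta(\nb),\qquad\xi_\beta(t)=\xi_\gamma(\nb),\qquad\xi_\alpha(t)=\xi_\gamma(\nb).
\]
The third, combined with either of the others, produces a tie. So the first two hold. They say that $\Gamma_\alpha/\Gamma_\beta=z_\alpha(t)/z_\beta(\nb)$ and $\Gamma_\gamma/\Gamma_\beta=z_\gamma(\nb)/z_\beta(t)$. Since $\Gamma_\alpha+\Gamma_\gamma=\Gamma_\beta$,
\[
\frac{z_\alpha(t)}{z_\beta(\nb)}+\frac{z_\gamma(\nb)}{z_\beta(t)}=1.
\]
For each of the two possible namings, the left side does not depend on $g$, is analytic in $t$ on $\R$, and diverges as $t\to-\infty$. The equation therefore has finitely many roots in $[0,\nb]$. Each root fixes $\Gamma_\alpha/\Gamma_\beta$ and so confines $g$ to a hyperplane.

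Thus, for almost every $g$ without three-way ties, $\kappa(t)\le1$ for all $t$. The bounds on $r$ follow because $\rk E(t)\ge\rho$, and because the pairs $(1,2),\dots,(1,D)$ have rank $D-1$.
\end{proof}

\end{document}
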